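# Self-Controlled Designs with Hidden Subgroups: The Limits of Automatic Adjustment for Time Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric pair matching removes an arbitrary time trend from a self-controlled analysis, provided that everyone shares this trend. We study how far that requirement can be relaxed. The population consists of $r$ unobserved subgroups, each with its own unspecified time trend and distribution of exposure times. We assume Poisson events, a common exposure effect and a fixed risk period. Relative event rates and within-subgroup exposure densities are bounded above and below.

For a rare outcome, with of order $\nu$ events and a bounded expected number of individuals who have more than one, the minimax error for the log rate ratio is $\min\{1,\sqrt{r^3/\nu}\}$ up to logarithmic factors. The number of subgroups that can be adjusted for with polynomially small error is then limited to the cube root of the number of events. If each of $n$ individuals instead has an expected number of events of order one, this limit moves to the square root: with $r=\lfloor n^x\rfloor$, the minimax error decreases polynomially in $n$ if and only if $x<1/2$. The gain is achieved with a fixed number of events per person, depending only on $x$, and without assigning anyone to a subgroup. The lower bounds hold for all estimators.

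## 1 Introduction

Self-controlled designs compare different periods of the same person's follow-up, which removes confounding by stable characteristics (Farrington 1995). Time effects need separate treatment. The symmetric pair matching (SPM) design of Denz et al. (2026) cancels them by letting two exposed individuals serve as each other's controls. No functional form is needed, but the outcome trend must be common to all individuals. Denz et al. name violations of this assumption as a topic for further work.

Such violations are plausible in vaccine safety research. An epidemic reaches different communities at different times, and these communities may also be vaccinated at different times. If membership is recorded, pairs can be formed within communities. Otherwise, two communities are enough to make SPM inconsistent.

In this article we ask how many hidden subgroups any method can adjust for, when the SPM model holds exactly within each of them. Our criterion is an error that decreases as a power of the number of events. Under the boundedness and positivity assumptions of section 2.1, the answer depends on whether events recur. For rare outcomes, the limit is the cube root of the number of events, and we obtain the optimal error up to logarithmic factors. With an expected number of events of order one per person, the limit is the square root. In this second case we obtain the optimal error, again up to logarithms, for at most $n^{1/6}$ subgroups. Between $n^{1/6}$ and $n^{1/2}$ subgroups we do not determine its exact exponent.

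We begin with the model and related work. Next, we describe an estimator and the limits that apply to every estimator. Formal statements and proofs are given in the appendices.

## 2 Background

### 2.1 Setting and Notation

We follow $n$ individuals over the period $[0,1)$. Individual $i$ is exposed once, at time $T_i$. The risk period has a fixed length $\tau\in(0,1)$, and we write $A(s,t)=1\{s<t\le s+\tau\}$. Each individual has an unobserved effect $\delta_i$ and belongs to an unobserved subgroup $Z_i\in\{1,\dots,r\}$. The event rate is

$$\lambda_i(t)=\mu\exp\{\delta_i+\gamma_{Z_i}(t)+\theta A(T_i,t)\}. \tag{1}$$

The trends $\gamma_1,\dots,\gamma_r$ are unknown measurable functions, and $\mu\in(0,1]$ sets the overall frequency of the outcome. Only exposure times and event times are observed. For $r=1$, equation (1) is the model underlying SPM.

For a fixed constant $M\ge4$, we assume the following.

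- **(A1)** The triples $(Z_i,T_i,\delta_i)$ are independent and identically distributed. Given these, events follow independent Poisson processes with rates (1).
- **(A2)** $|\theta|\le1$, and all $e^{\delta_i}$ and $e^{\gamma_k(t)}$ lie in $[1/M,M]$.
- **(A3)** Within each subgroup, $T_i$ has a density on $[0,1)$ with values in $[1/M,M]$.

The expected number of events is of order $\nu=n\mu$. We take $\nu\ge3$ and put $L=\lceil3\ln\nu\rceil$. We call the outcome *rare* if $n\mu^2\le1$, so that the expected number of individuals with several events is bounded. We call it *recurrent* if $\mu=1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $M$, $\tau$ and, where it appears as a tuning parameter, the integer $q$ of section 3.

### 2.2 Target Estimand

The target is $\theta$. If (1) also describes the potential outcomes given $(Z_i,\delta_i)$, then $e^\theta$ is the causal ratio considered by Denz et al. We measure the best attainable accuracy by

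$$R(n,\mu,r)=\inf_{\hat\theta}\ \sup\ E|\hat\theta-\theta|,$$

where the supremum is over all distributions satisfying (A1)–(A3). Estimators may use $r$, $\mu$, $\tau$ and $M$. Subgroups may be empty, so $R$ is nondecreasing in $r$.

### 2.3 Existing Methods

The semiparametric case series (Farrington and Whitaker 2006) and SPM both allow one unspecified trend. SPM compares two products of counts within a pair, an identity also used for two-way multiplicative models by Jochmans (2017).

To see its failure for $r=2$, take $\theta=\delta_i=0$ and $\tau<1/2$. Let two equally large subgroups have exposure densities $1\pm(s-\frac12)$ and trends $e^{\gamma(t)}=1\pm(t-\frac12)$. The mean rate given $T_i=s$ is $\mu\{1+(s-\frac12)(t-\frac12)\}$. In every valid pair with exposure times $s_1,s_2$, the expected numerator product of SPM then exceeds the expected denominator product by $\mu^2\tau^2(s_1-s_2)^2$.

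The closest work on unequal trends concerns linear panel models. Bonhomme and Manresa (2015) estimate group-specific trends, with a theory based on classifying units from long outcome series. Factor methods avoid classification by using the low rank of the mean matrix (Bai 2009; Farias et al. 2021). Armstrong et al. (2022) allow weak factors, and Zhu (2019) gives lower bounds for that setting. Our estimator for rare outcomes uses the same low-rank principle. These results concern additive effects, however, and do not give the limits for model (1).

Arranging repeated observations into a low-rank matrix is a standard way to identify mixtures (Allman et al. 2009). In general, identifying $r$ arbitrary components requires $2r-1$ observations per individual (Vandermeulen and Scott 2019). We use a number of events that does not grow with $r$, and recover only $\theta$.

## 3 The Proposed Method

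### 3.1 How it Works

Divide $[0,\tau)$ into $2K+1$ consecutive intervals of equal length $h$, labelled

$$S_1,\ W_1,\ S_2,\ W_2,\ \dots,\ W_K,\ S_{K+1}.$$

A person exposed in $S_s$ is at risk throughout window $W_t$ if $t\ge s$, and is not at risk there otherwise.

Fix an integer $q\ge1$. We retain the individuals who were exposed in some $S_s$ and had exactly $q$ events during follow-up, all inside the windows. Listing their events in random order assigns each of them to a cell $(s,\mathbf t)$, where $\mathbf t=(t_1,\dots,t_q)$. By (A1), the probability of this cell is $\mu^qh^{q+1}P(s,\mathbf t)/q!$, with

$$P(s,\mathbf t)=\sum_{k=1}^r w_k\,a_k(s)\prod_{l=1}^q g_k(t_l)\,e^{\theta 1\{t_l\ge s\}}. \tag{2}$$

Here $w_k$ is the probability of subgroup $k$, $g_k(t)$ is the average of $e^{\gamma_k}$ over $W_t$, and

$$a_k(s)=h^{-1}E\big[1\{T_i\in S_s\}\,e^{q\delta_i-\int\lambda_i}\mid Z_i=k\big].$$

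With $M_q=M^{q+1}\exp(eM^2)$, the assumptions give

$$|\theta|\le1,\qquad w_k\ge0,\qquad \sum_kw_k=1,\qquad g_k(t)\in[1/M,M],\qquad a_k(s)\in[1/M_q,M_q]. \tag{3}$$

We fit (2) by least squares. Let $\|P\|^2$ be the average of $P^2$ over all cells, and put $n_q=n\mu^qh^{q+1}(K+1)K^q/q!$. We minimize

$$n_q\|P\|^2-2\sum_{i\text{ retained}}P(s_i,\mathbf t_i) \tag{4}$$

over a finite grid of parameters satisfying (3), specified in appendix A. The estimate $\hat\theta$ is the $\theta$-coordinate of a minimizer. Since $P$ is symmetric in $\mathbf t$, the random ordering has no effect.

### 3.2 Choosing the Number of Events

For $q=1$, the table $P$ has rank at most $r$ once the exposure effect is divided out. This generalizes the vanishing $2\times2$ determinant behind SPM. The restriction is informative only with more than $r$ windows, so about $r^2$ parameters must be fitted. Appendix A shows that

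$$E|\hat\theta-\theta|\le C\sqrt{r^3L^3/\nu}. \tag{5}$$

For $q=2j$, the first and last $j$ events index the rows and columns of a matrix. With $d$ possible windows per event, this matrix has $d^j$ rows. Its rank is therefore informative with only about $jr^{1/j}$ windows in total. The number of parameters falls to order $r^{1+1/j}$, and we obtain

$$E|\hat\theta-\theta|\le C\left(\frac{r^{2+2/j}L}{n\mu^{2j}}\right)^{1/(4j)}. \tag{6}$$

For a recurrent outcome and large $j$, this bound remains useful almost up to $r=\sqrt n$.

### 3.3 Required Assumptions

The trends need not be smooth, separated or linearly independent. Subgroups may be arbitrarily small, and $\delta_i$ may depend on both the subgroup and the exposure time.

Positivity (A3) is central to the proof of (6). It ensures that people exposed just before and just after a window come from the same subgroups, although in different proportions. A wrong value of $\theta$ would then force the space spanned by the fitted trends to be closed under raising the rate in any single window. Appendix A shows that $r$ subgroups cannot produce such a space.

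## 4 Limits for Any Method

Appendix B proves the two lower bounds

$$R(n,\mu,r)\ge\frac{c}{L^5}\min\left\{1,\frac r{\sqrt\nu}\right\},\qquad
R(n,\mu,r)\ge\frac{c}{L^5}\min\left\{1,\sqrt{\frac{r^3}\nu},\frac1{(n\mu^2)^{1/4}}\right\}. \tag{7}$$

Together with (5) and (6), they give the following results. The symbol $\approx$ means equality up to constants and powers of $L$.

| Outcome | Number of subgroups | Minimax error |
|---|---|---|
| Rare | any $r$ | $\approx\min\{1,\sqrt{r^3/\nu}\}$ |
| Recurrent | $r\le n^{1/6}$ | $\approx\sqrt{r^3/n}$ |
| Recurrent | $r\le n^x$, with $0\le x<1/2$ fixed | at most $C_x\,n^{-(1-2x)^2/25}$ |
| Recurrent | $r\ge\lfloor\sqrt n\rfloor$ | at least $c/(\ln n)^5$ |

For the third row, put $y=1-2x$ and take $j=\lceil2/y\rceil$ in (6). Then $r^{2+2/j}/n\le n^{-y/2}$ and $4j\le12/y$.

The lower bounds compare two random populations, one with a harmful exposure and one with a protective exposure. The difficulty is that the exposure effect multiplies the hidden trends. It changes their variances and higher moments as well as their means, so matching mean rates is not enough.

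We therefore build each trend as a product of a Poisson number of small random factors. The mixed moments of such products are exponentials, and the exposure effect can be cancelled exactly in the exponent, for all orders up to $L$ at once. This yields the square-root limit. When events rarely recur, additional subgroups can also cancel all slowly varying fluctuations of the mean rate. The remaining fluctuations are harder to detect, which yields the cube-root limit.

## 5 Discussion

Within model (A1)–(A3), the common trend required by SPM can be replaced by a growing number of unknown trends. For rare outcomes the price is high: up to logarithms, maintaining a given accuracy with $r$ hidden subgroups requires $r^3$ times as many events. No other matching or weighting scheme avoids this cost. It already arises with uniform exposure times, no individual effects and nearly constant trends.

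Recurrent outcomes contain information that the mean event rates do not. Events of the same person come from the same subgroup, and this raises the limit from $n^{1/3}$ to $n^{1/2}$ subgroups.

The results have several limitations. The estimator uses an exhaustive search and discards much of the data, so it establishes what is attainable and is not a practical recommendation. We have not studied its finite-sample performance. The lower bounds exclude polynomial convergence beyond the two limits, but do not exclude logarithmic convergence. Finally, we have not determined the limit for outcome frequencies between our two regimes, or the exact exponent for recurrent outcomes with $n^{1/6}<r<n^{1/2}$.

## A Error Bounds for the Proposed Estimator

### A.1 Motivation and Notation

The table (2) has at most $CrK$ bounded parameters and is $Cr$-Lipschitz in them for the maximum norm. For $r\le\nu$, we can therefore choose a grid $\mathcal N$ of parameters satisfying (3), with $\ln|\mathcal N|\le CrKL$, that approximates every admissible table within $1/\nu$ in each cell. This is the grid used in (4).

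We first bound the error of the fitted table by a standard minimum contrast argument (cf. Birgé and Massart 1998). We then show that similar tables must have similar exposure effects. We write $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the positive semidefinite order.

### A.2 Upper Bounds

**Theorem 1 (Error of the estimator).** *Suppose that (A1)–(A3) hold and $r\le\nu$.*

*(a) With $q=1$ and $K=\lceil4r\ln(er)\rceil$, the bound (5) holds.*

*(b) With $q=2j$, $d=\lceil(2r)^{1/j}\rceil$ and $K=jd$, the bound (6) holds.*

*Proof.* **The fitted table.** Let $P_0$ be the true table, $P_1$ a grid table within $1/\nu$ of it, and $\hat P$ the fitted table. For a grid table $P$, let $\xi(P)$ be the sum of $(P-P_1)(s_i,\mathbf t_i)$ over the retained individuals, minus its expectation.

This is a sum of $n$ independent centered terms bounded by $C$. Its variance is at most $Cn_q\|P-P_1\|^2$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$,

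$$\xi(P)\le\frac{n_q}{16}\|P-P_1\|^2+C(\ln|\mathcal N|+x)\quad\text{for all grid tables }P.$$

Since $\hat P$ minimizes (4),

$$n_q\|\hat P-P_0\|^2\le n_q\|P_1-P_0\|^2+2\xi(\hat P).$$

We combine these inequalities, use $\|\hat P-P_1\|^2\le2\|\hat P-P_0\|^2+2\nu^{-2}$, and integrate over $x$. As $n_q$ is of order $n\mu^q\le\nu$, this gives

$$E\|\hat P-P_0\|^2\le\frac{CrKL}{n\mu^q}. \tag{A.1}$$

For the rest of the proof, let $P$ and $P'$ be any two tables satisfying (2) and (3). Put $\eta=\|P-P'\|$ and $\epsilon=e^{\theta-\theta'}-1$. Then $|\epsilon|\le e^2$ and $|\theta-\theta'|\le e^2|\epsilon|$.

**Part (a).** Restrict the tables to $s\le K$. Let $F(s,t)=\sum_kw_ka_k(s)g_k(t)$, define $F'$ likewise, and put $U(s,t)=F(s,t)1\{t\ge s\}$. Dividing each entry of $P-P'$ by $e^{\theta'1\{t\ge s\}}$ gives $\epsilon U+F-F'$. Since $F-F'$ has rank at most $2r$, the Eckart–Young theorem yields

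$$\epsilon^2\sum_{i>2r}\sigma_i^2\le CK^2\eta^2,$$

where $\sigma_1\ge\dots\ge\sigma_K$ are the singular values of $U$.

The matrix $U$ is triangular with diagonal entries at least $c$, and $\sigma_1\le CK$. Therefore

$$\prod_{i>2r}\sigma_i\ge\frac{|\det U|}{\sigma_1^{2r}}\ge c^K(CK)^{-2r}.$$

Our choice of $K$ ensures $K-2r\ge K/2$ and $r\ln K\le CK$. The geometric mean of these singular values is thus bounded below by a constant, so $\sum_{i>2r}\sigma_i^2\ge cK$. Hence $\epsilon^2\le CK\eta^2$, and (A.1) gives (5).

**Part (b).** Split $\{1,\dots,K\}$ into $j$ sets $U_1,\dots,U_j$ of size $d$. All matrices below are indexed by $\mathcal U=U_1\times\dots\times U_j$. Put $x_k(\mathbf t)=\prod_{l\le j}g_k(t_l)$ and

$$H=\sum_kw_kx_kx_k^\top,\qquad H_s=\sum_kw_ka_k(s)x_kx_k^\top.$$

By (3), $H/M_q\preceq H_s\preceq M_qH$. The same holds for the matrices $H'$ and $H_s'$ belonging to $P'$.

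Let $D_s$ be diagonal with entries $\exp\{(\theta-\theta')\#\{l:t_l\ge s\}\}$. Reading $P(s,\cdot)$ and $P'(s,\cdot)$ as matrices on $\mathcal U\times\mathcal U$, and dividing out the exposure factors of $P'$, gives

$$D_sH_sD_s=H_s'+E_s,\qquad\sum_{s=1}^{K+1}\|E_s\|_F^2\le Cd^{2j+1}\eta^2.$$

Consequently, for $s\le K$,

$$D_sHD_s\preceq M_q(H_s'+E_s)\preceq M_q^3H_{s+1}'+M_qE_s\preceq M_q^4D_{s+1}HD_{s+1}+M_qE_s-M_q^3E_{s+1}.$$

Let $\Pi_s$ be the coordinate projection onto the tuples that contain $s$. No tuple in $\mathcal U$ contains $s$ twice, so $D_{s+1}^{-1}D_s=I+\epsilon\Pi_s$. We multiply the last display on both sides by $D_{s+1}^{-1}$ and use

$$\epsilon^2\Pi_sH\Pi_s\preceq2(I+\epsilon\Pi_s)H(I+\epsilon\Pi_s)+2H.$$

This produces symmetric matrices $\tilde E_s$ with

$$\epsilon^2\Pi_sH\Pi_s\preceq CH+\tilde E_s,\qquad\sum_s\|\tilde E_s\|_F^2\le Cd^{2j+1}\eta^2. \tag{A.2}$$

We apply (A.2) to one coordinate at a time. Let $\Phi_0$ be the orthogonal projection onto the kernel of $H$, and define

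$$\Phi_l=\sum_{s\in U_l}\Pi_s\Phi_{l-1}\Pi_s,\qquad y_l=\operatorname{tr}(\Phi_l^2H).$$

The projections $\Pi_s$ with $s\in U_l$ are mutually orthogonal and sum to $I$. Thus $0\preceq\Phi_l\preceq I$. For fixed $l$, the matrices $\Psi_s=\Phi_{l-1}\Pi_s\Phi_{l-1}$ are positive semidefinite, sum to $\Phi_{l-1}^2$ over $s\in U_l$, and satisfy $\|\Psi_s\|_F^2\le d^{j-1}$. By (A.2) and the Cauchy–Schwarz inequality,

$$\epsilon^2y_l=\epsilon^2\sum_{s\in U_l}\operatorname{tr}(\Psi_s\Pi_sH\Pi_s)\le Cy_{l-1}+Cd^{(3j+1)/2}\eta.$$

Since $y_0=0$ and $\epsilon$ is bounded, induction gives $\epsilon^{2j}y_j\le Cd^{(3j+1)/2}\eta$.

On the other hand, $\Phi_j$ is the diagonal part of $\Phi_0$. Its trace is at least $d^j-r\ge d^j/2$, and the diagonal entries of $H$ are at least $M^{-2j}$. Therefore

$$y_j\ge M^{-2j}\frac{(\operatorname{tr}\Phi_0)^2}{d^j}\ge cd^j.$$

It follows that $\epsilon^{4j}\le Cd^{j+1}\eta^2$. Because $d\le Cr^{1/j}$, equation (A.1) now gives

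$$E|\hat\theta-\theta|^{4j}\le\frac{Cr^{2+2/j}L}{n\mu^{2j}},$$

and (6) follows from Jensen's inequality. ∎

## B Lower Bounds for All Estimators

### B.1 Motivation and Notation

We compare two priors with matching moments, following the general method of Lepski et al. (1999) and Cai and Low (2011). Their components are exchanged one at a time, as in Lindeberg's argument. Hiding a low-rank signal behind random signs is familiar from detection problems (e.g. Carpentier and Nickl 2015). The decomposition of a triangular pattern into logarithmically many simple pieces is also classical (cf. Kwapień and Pełczyński 1970). The product construction of section B.2 is what allows these tools to handle a multiplicative effect and hidden subgroups.

**Poisson expansions.** We use the following fact (Last and Penrose 2017, chapters 12 and 18). Let $N$ be a Poisson process with finite intensity measure $\Lambda$, and let $f>-1$ be bounded. The likelihood ratio of the process with intensity $(1+f)\Lambda$ is

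$$e^{-\int f\,d\Lambda}\prod_{x\in N}(1+f(x))=1+\sum_{q\ge1}\frac{I_q(f^{\otimes q})}{q!}. \tag{B.1}$$

The multiple integrals $I_q$ are linear and are orthogonal for different $q$. For symmetric $m$, they satisfy $EI_q(m)^2=q!\int m^2\,d\Lambda^q$. In this appendix, $q$ is a summation index and no constant depends on it.

Let $Q$ be the law of one individual's data $(T,N)$ when $T$ is uniform and the event rate is constantly $\mu$. Suppose instead that the rate is $\mu(1+f)$, where $f$ is random given $T$ and $|f|\le1/2$. By (B.1), the density with respect to $Q$ is

$$\ell=1+\sum_{q\ge1}\frac{I_q(m_q)}{q!},\qquad m_q(s,\mathbf t)=E[f(t_1)\cdots f(t_q)\mid T=s].$$

For functions $z_q(s,\mathbf t)$ that are symmetric in $\mathbf t$,

$$\Big\|\sum_q\frac{I_q(z_q)}{q!}\Big\|_{L^2(Q)}^2=\sum_q\frac{\mu^q}{q!}\|z_q\|_2^2, \tag{B.2}$$

where $\|\cdot\|_2$ refers to Lebesgue measure on the unit cube.

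**The risk period.** At level $l$, divide $[0,2)$ into $2^l$ equal intervals, and let $[x]_l$ be the index of the interval containing $x$. Define

$$A_l(s,t)=1\{[s]_l<[t]_l\le[s+\tau]_l\},\qquad\mathcal D_l=\{(s,t):[t]_l=[s]_l\text{ or }[t]_l=[s+\tau]_l\}.$$

The sets $\mathcal D_l$ decrease with $l$ and have measure at most $4\cdot2^{-l}$. Outside $\mathcal D_l$ we have $A_l=A$.

A *type* is a pair $(l,b)$ with $0\le l<L$ and $b\in\{0,1\}$. Given a type, draw independent uniform signs $\varepsilon_I$ for the intervals $I$ of level $l$. Writing $I^-$ and $I^+$ for the left and right halves of $I$, set

$$u(s)=(-1)^b\sum_I\varepsilon_I1\{s+b\tau\in I^-\},\qquad v(t)=\sum_I\varepsilon_I1\{t\in I^+\}.$$

Let $\omega_{l,b}(s,t)=E[u(s)v(t)]$. The inequality $[x]_k<[t]_k$ holds precisely when some interval $I$ of level below $k$ has $x\in I^-$ and $t\in I^+$, and this interval is unique. Hence

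$$\sum_{l<k}\sum_{b=0}^1\omega_{l,b}=A_k. \tag{B.3}$$

**The amplitudes.** There is a random variable $X$ in $[-1,1]$ with

$$EX=1/L,\qquad EX^i=0\quad\text{for odd }i\text{ with }3\le i\le L. \tag{B.4}$$

Indeed, Bernstein's polynomial inequality gives $|p'(0)|\le L\max_{[-1,1]}|p|$ for polynomials of degree at most $L$. By the Hahn–Banach and Riesz theorems, the functional $p\mapsto p'(0)/L$ is represented by a signed measure of total variation at most one. Reflect its negative part about zero, add its positive part, and place the remaining mass at zero. This preserves all odd moments and gives (B.4).

### B.2 Matching the Moments

Let $\zeta\in(0,1)$, $\kappa=1/(2L)$ and $\theta_*=\zeta/(4L^3)$. Upper and lower signs below refer to the hypotheses $\theta=\theta_*$ and $\theta=-\theta_*$.

A *block* consists of $J\sim\text{Poisson}(1)$ independent factors. Factor $j$ has a uniformly chosen type, functions $u_j,v_j$ drawn as above, and an independent copy $X_j$ of $X$. The block contains one subgroup for each $\sigma\in\{-1,1\}^J$. Its membership probability given $T=s$ and its trend are

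$$\pi_\sigma(s)=\prod_{j=1}^J\frac{1+\kappa\sigma_ju_j(s)}2,\qquad g_\sigma(t)=\prod_{j=1}^J\{1\mp\zeta X_j\sigma_jv_j(t)\}.$$

For the moment we use $A_L$ in place of $A$. Put $f_\sigma=g_\sigma e^{\pm\theta_*A_L}-1$, so that

$$|f_\sigma|\le\alpha(J):=e^{\zeta(J+1)}-1.$$

For a tuple $\mathbf t$ of $q$ time points, define

$$m_q(s,\mathbf t)=\sum_\sigma\pi_\sigma(s)\prod_{t\in\mathbf t}f_\sigma(s,t),\qquad\Gamma(s,\mathbf t)=\sum_\sigma\pi_\sigma(s)\prod_{t\in\mathbf t}\{1+f_\sigma(s,t)\}.$$

By (B.3), $\Gamma$ is the product over all types of

$$\Gamma_{l,b}(s,\mathbf t)=\exp\Big\{\pm\theta_*\sum_{t\in\mathbf t}\omega_{l,b}(s,t)\Big\}\prod_{j\text{ of type }(l,b)}\phi_j(\mp\zeta X_j;s,\mathbf t),$$

where

$$\phi_j(x;s,\mathbf t)=\sum_{\sigma\in\{-1,1\}}\frac{1+\kappa\sigma u_j(s)}2\prod_{t\in\mathbf t}\{1+x\sigma v_j(t)\}.$$

By Poisson splitting, the random functions $\Gamma_{l,b}$ are independent.

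**Lemma (Matching moments).** *Let $(s_1,\mathbf t_1),\dots,(s_p,\mathbf t_p)$ be given, with at most $L$ time points in the tuples $\mathbf t_i$ altogether. For every type, $E\prod_i\Gamma_{l,b}(s_i,\mathbf t_i)$ is the same under both hypotheses.*

*Proof.* Put $\Omega=\sum_i\sum_{t\in\mathbf t_i}\omega_{l,b}(s_i,t)$. For one factor of this type, let $\varphi(x)$ be the expectation of $\prod_i\phi_j(x;s_i,\mathbf t_i)$ over $(u_j,v_j)$. This is a polynomial of degree at most $L$, with $\varphi'(0)=\kappa\Omega$.

The number of factors of this type is Poisson with mean $1/(2L)$. The expectation in the lemma therefore equals

$$\exp\Big\{\pm\theta_*\Omega+\frac{E\varphi(\mp\zeta X)-1}{2L}\Big\}.$$

By (B.4), the odd part of $\varphi$ contributes $\mp\zeta\kappa\Omega/(2L^2)=\mp\theta_*\Omega$ to the exponent, which cancels the first term. The even part does not depend on the hypothesis. ∎

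### B.3 Lower Bounds

**Theorem 2 (Limits for any estimator).** *Under (A1)–(A3), we have $R(n,\mu,r)\ge c\rho/L^5$ for each of the following choices:*

*(a) $\rho=\min\{1,r/\sqrt\nu\}$;*

*(b) $\rho=\min\{1,\sqrt{r^3/\nu},(n\mu^2)^{-1/4}\}$.*

*Proof.* We take $T$ uniform and $\delta=0$ throughout. If $r>\nu$, replacing $r$ by $\lfloor\nu\rfloor$ leaves $\rho$ unchanged, so we may assume $r\le\nu$.

With one constant trend, the laws with effects $\pm\theta$ have Kullback–Leibler divergence at most $C\nu\theta^2$. The two-point bound gives $R\ge c/\sqrt\nu$, which proves the theorem for bounded $r$. We may thus assume that $r$, and hence $\nu$, exceeds a large constant.

Let $B=2^k$ be the largest power of two with $600B\le r$, so that $k\le L$. Set $\zeta=c_0\rho/L^2$, where $c_0$ is a sufficiently small constant. The constants $C$ below do not depend on $c_0$. Then

$$\alpha:=\alpha(L)\le4c_0\rho/L.$$

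Under each hypothesis, draw $B$ independent blocks, each conditioned on $J\le L$. A bar denotes an average over these blocks.

**Step 1: the populations in case (a).** Each individual chooses a block uniformly, and then chooses a subgroup with probability $\pi_\sigma(T)$. The trends lie within $\alpha$ of one. The largest and smallest values of $\pi_\sigma$ have ratio at most $\{(1+\kappa)/(1-\kappa)\}^L\le3$. Thus (A2) and (A3) hold. For each block, put $z_q=m_q$ for all $q\ge1$.

**Step 2: the populations in case (b).** Here we only use functions of a single time point. Call a factor *coarse* if its level is below $k$, and *fine* otherwise. Write $\mathcal D=\mathcal D_k$ and $\Gamma^{\rm co}=\prod_{l<k}\prod_b\Gamma_{l,b}$. For each block, put

$$z_1=\Gamma-1-(1-1_{\mathcal D})(\Gamma^{\rm co}-1),\qquad z_q=0\quad(q\ge2).$$

Then $|z_1|\le2\alpha(J)$. We construct a population whose mean trend given $T=s$ is

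$$F=e^{\mp\theta_*A_L}(1+\bar z_1).$$

Let $G=\prod_j\{1\mp\kappa\zeta X_ju_j(s)v_j(t)\}$, and let $G^{\rm co}$ be the same product over the coarse factors. We have $\Gamma=Ge^{\pm\theta_*A_L}$ and $\Gamma^{\rm co}=G^{\rm co}e^{\pm\theta_*A_k}$. Since $A_L=A_k$ outside $\mathcal D$,

$$F-1=(\bar G-\bar G^{\rm co})+(e^{\mp\theta_*}-1)A_k-1_{\mathcal D}Y,\qquad Y=e^{\mp\theta_*A_k}-\bar G^{\rm co}.$$

We write each of the three terms as a sum $\sum_i\beta_iU_i(s)V_i(t)$ with $|U_i|,|V_i|\le1$, and call $\sum_i|\beta_i|$ its cost.

- Expanding the products represents the first term with at most $\sum_{\rm blocks}2^J$ summands and cost at most $\alpha$.
- Each $\omega_{l,b}$ is the average of $u(s)v(t)$ as the sign vector runs through the $2^l$ rows of a Hadamard matrix. By (B.3), the second term needs at most $2B$ summands and has cost at most $C\theta_*L\le C\alpha$.
- The function $Y$ depends on $t$ only through $[t]_k$, and $|Y|\le2\alpha$. Hence $1_{\mathcal D}Y=\sum_{b=0}^1y_b(s)1\{[s+b\tau]_k=[t]_k\}$ for functions with $|y_b|\le2\alpha$. Using a Hadamard matrix of order $B$, the third term needs at most $2B$ summands and has cost at most $4\alpha$.

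Altogether $F=1+\sum_i\beta_iU_iV_i$, with cost $\beta\le C\alpha$. By changing the signs of the $V_i$, we may take all $\beta_i>0$. For each $i$ and $\sigma\in\{-1,1\}$, introduce a subgroup with membership probability and trend

$$\frac{\beta_i}{2\beta}\Big\{1+\frac{\sigma U_i(s)}2\Big\}\qquad\text{and}\qquad1+2\beta\sigma V_i(t).$$

The mean trend is $F$, all trends lie within $C\alpha$ of one, and the exposure densities lie in $[1/3,3]$. Thus (A2) and (A3) hold again.

In both cases there are at most $2\sum_{\rm blocks}2^J+8B$ subgroups. Since $E[2^J\mid J\le L]\le e$, Markov's inequality shows that this number is at most $r$ with probability at least $0.99$.

**Step 3: a simpler experiment.** Suppose for now that the sample size is Poisson with mean $2n$. The individuals then form a Poisson process with intensity $2n\ell Q$, where $\ell$ is the density of one individual under model (1). For each block, put $\psi=\sum_qI_q(z_q)/q!$. Let $|N|$ be the individual's number of events, and define

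$$\chi=1\{|N|\le L\},\qquad\tilde\ell=1+\chi\bar\psi.$$

In case (a), equation (B.1) gives $|\chi\psi|\le e^{\alpha(L+1)}-1$. In case (b), $\psi=\sum_{t\in N}z_1(T,t)-\mu\int z_1(T,t)\,dt$, so $|\chi\psi|\le2\alpha(L+1)$. Both bounds are at most $1/4$.

Passing from $\ell$ to $\tilde\ell$ involves three changes. We bound the squared $L^2(Q)$ norm of each.

- Replacing $A$ by $A_L$ changes the $q$th moment function on a set of measure at most $4q2^{-L}$. By (B.2), this contributes at most $C\mu2^{-L}$.
- In case (b), the first moment function is then $\bar z_1$, and we discard the higher ones. These are bounded by $(C\alpha)^q$, so they contribute at most $C\mu^2\alpha^4\le Cc_0^4/n$.
- Since $|\psi|\le C2^{|N|}$, inserting $\chi$ contributes at most $CE_Q[4^{|N|}1\{|N|>L\}]\le C\mu2^{-L}$.

We have $2^{-L}\le\nu^{-2}$. The Kullback–Leibler divergence between the two Poisson processes is therefore at most

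$$2n\int\frac{(\ell-\tilde\ell)^2}{\tilde\ell}\,dQ\le C(c_0^4+\nu^{-1}). \tag{B.5}$$

**Step 4: the moments of one block.** In this step $J$ is unrestricted. For $q\ge1$, let $\mathcal V_q^\pm(J)$ be the collection of functions

$$\left\{\frac{(4\nu/B^2)^p}{p!}\right\}^{1/2}E_\pm[z_{q_1}\otimes\dots\otimes z_{q_p}\mid J],$$

indexed by all $p\ge1$ and all positive integers $q_1,\dots,q_p$ with sum $q$. We regard it as a vector in the direct sum of the corresponding $L^2$ spaces.

Each $m_q$ is a linear combination of values of $\Gamma$ at subtuples of $\mathbf t$. In case (b), $z_1$ is an affine combination of $\Gamma$ and $\Gamma^{\rm co}$. The coefficients do not depend on the hypothesis. The lemma and the independence of the types therefore give

$$E\mathcal V_q^+(J)=E\mathcal V_q^-(J)\qquad(q\le L). \tag{B.6}$$

We also claim that, for a constant $C_1\ge1$,

$$\|\mathcal V_q^\pm(J)\|\le\{C_1\alpha(J)/\rho\}^q. \tag{B.7}$$

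In case (a), there are $2^{q-1}$ index tuples, each with $p\le q$. Every product is bounded by $\alpha(J)^q$, and $4\nu/B^2\le C/\rho^2$. This proves (B.7).

In case (b), only $E_\pm[\prod_{i=1}^qz_1(s_i,t_i)\mid J]$ occurs. Call two of the $2q$ coordinates *close* if their difference lies within $2/B$ of $0$, $\tau$ or $-\tau$. Suppose that $s_i$ or $t_i$ is close to no other coordinate. Then $(s_i,t_i)\notin\mathcal D$, and

$$z_1(s_i,t_i)=\Gamma^{\rm co}(s_i,t_i)\Big[\prod_{j\text{ fine}}\{1\mp\kappa\zeta X_ju_j(s_i)v_j(t_i)\}-1\Big].$$

The intervals of a fine factor have length at most $2/B$. The sign that such a factor attaches to the isolated coordinate thus occurs nowhere else in the product. Averaging over these independent signs, with everything else fixed, turns the square bracket into zero.

The conditional expectation can therefore be nonzero only if the graph of close coordinates has no isolated vertex. Such a graph has a set of $q$ vertices containing a neighbor of every remaining vertex. To find one, two-color a spanning forest and enlarge the smaller color class to size $q$. The support of the conditional expectation consequently has measure at most

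$$\binom{2q}q(12q/B)^q\le q!\,(48e/B)^q.$$

It follows that $\|\mathcal V_q^\pm(J)\|^2\le\{C\nu\alpha(J)^2/B^3\}^q$. Since $\nu/B^3\le C/\rho^2$, this proves (B.7).

Take $c_0\le1/(10C_1)$. By convexity and $C_1/\rho\ge1$,

$$C_1\alpha(J)/\rho\le e^{C_1\zeta(J+1)/\rho}-1\le e^{(J+1)/(10L)}-1.$$

For $J\le L$, the bound (B.7) is thus at most $2^{-q}$. For $q\le L$ and any $J$, it is at most $e^{(J+1)/10}$. When $q\le L$, equation (B.6) lets us replace the event $J\le L$ by its complement in the following sum. Hence

$$\sum_{q\ge1}\big\|E[(\mathcal V_q^+-\mathcal V_q^-)1\{J\le L\}]\big\|\le2L\,E[e^{(J+1)/10}1\{J>L\}]+2\sum_{q>L}2^{-q}\le C2^{-L}. \tag{B.8}$$

**Step 5: exchanging the blocks.** In the experiment with intensity $2n\tilde\ell Q$, change the hypothesis of one block at a time. Condition on the other blocks and write $\tilde\ell=\ell_0+\chi\psi/B$, where $\ell_0\ge1/2$.

Apply (B.1) to the process of individuals, with $\Lambda=2n\ell_0Q$ and $f=\chi\psi/(B\ell_0)$. The squared $L^2$ distance between the two likelihood ratios, each averaged over the exchanged block, is at most

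$$\sum_{p\ge1}\frac{(4n/B^2)^p}{p!}\Big\|E_+[\psi^{\otimes p}\mid J\le L]-E_-[\psi^{\otimes p}\mid J\le L]\Big\|_{L^2(Q^p)}^2.$$

Use (B.2) in each of the $p$ coordinates, together with $\mu^q/q!\le\mu$. The sum is then bounded by

$$\sum_{q\ge1}\big\|E[\mathcal V_q^+-\mathcal V_q^-\mid J\le L]\big\|^2.$$

By (B.8), one exchange changes the law by at most $C2^{-L}$ in total variation. All $B\le\nu$ exchanges together change it by at most $C/\nu$.

**Step 6: conclusion.** By (B.5), Pinsker's inequality and step 5, the two mixture laws with Poisson sample size are within $C(c_0^2+\nu^{-1/2})$ in total variation. The distance is nondecreasing in the sample size, and the Poisson sample size is at least $n$ with probability at least $1/2$. For exactly $n$ individuals, the distance is therefore at most twice as large.

Finally, condition both priors on having at most $r$ subgroups. This adds at most $0.02$ to the distance, which is then at most $1/2$ for small $c_0$ and large $\nu$. If $p_+$ and $p_-$ are the resulting mixture densities, every estimator satisfies

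$$\sup E|\hat\theta-\theta|\ge\frac12\int\big(|\hat\theta-\theta_*|+|\hat\theta+\theta_*|\big)\min(p_+,p_-)\ge\frac{\theta_*}2=\frac{c_0\rho}{8L^5}.$$

This proves both bounds. ∎
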